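# Measuring Excess Risk Without a Trusted Server: Optimal Rates for Convex and Quadratic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for private federated learning (FL) bound the excess risk of a model. We ask whether a federation can *measure* this quantity for a given model. There are $N$ i.i.d. clients with $n$ records each. With a trusted server, the task is as easy as estimating a scalar mean. Under local differential privacy (LDP), we show that it has an error floor in high dimension, set by the size of a single client. First, we determine the minimax error for convex and strongly convex losses, up to logarithms. For convex losses the floor is $1/\sqrt n$, and going below it takes as many clients as training a model from scratch. Second, for convex quadratic losses with many clients in high dimension, we show that the minimax error is $\Theta(1/(n\min\{n,\ln N\}))$. Additional clients thus help only logarithmically, and then not at all. Third, we show that generalized linear losses have no floor. Our lower bounds hold for all fully interactive algorithms.

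## 1 Introduction

Suppose that a group of hospitals is offered a pre-trained model. Before spending their privacy budgets on training a better one, they would like to know how much there is to gain. The loss of the offered model is easy to estimate privately. Its *excess* loss also involves the best possible model, which nobody has.

Consider the i.i.d. setting of Lowy and Razaviyayn [16]. Client $i\in[N]$ holds $X_i=(x_{i,1},\dots,x_{i,n})$, and all records are drawn independently from an unknown distribution $\mathcal D$. A loss $f$, a set $\mathcal W\subset\mathbb R^d$ and a model $w_0\in\mathcal W$ are public. With $F(w):=\mathbb E_{x\sim\mathcal D}f(w,x)$, our goal is to estimate

$$\Delta:=F(w_0)-\min_{w\in\mathcal W}F(w).\tag{1}$$

For convex $L$-Lipschitz losses on a set of radius $D$, the optimal excess risk of a privately *trained* model is, up to logarithms [16, 10],

$$LD\left(\frac1{\sqrt{nN}}+\frac{\sqrt d}{\epsilon_0n\sqrt N}\right).\tag{2}$$

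Since $\Delta$ is a single number, one might hope to measure it without paying the factor $\sqrt d$. We determine when this is possible.

**Notion of Privacy:** An algorithm runs for finitely many rounds. In each round, every client sends a randomized function of its data and all earlier messages. The transcript $Z$ consists of all messages and public coins, and the output $\widehat\Delta$ is a function of $Z$. Message lengths and local computation are unrestricted.

**Definition 1.** *An algorithm is $(\epsilon_0,\delta_0)$-LDP if $\mathbb P_{\mathbf X}(Z\in S)\le e^{\epsilon_0}\mathbb P_{\mathbf X'}(Z\in S)+\delta_0$ for all events $S$ and all databases $\mathbf X,\mathbf X'$ that differ in one record of one client.*

This is the transcript form of the notion in [16], also called inter-silo record-level privacy [10].

**Notation and Assumptions:** Norms are Euclidean unless marked. The symbols $\lesssim,\gtrsim$ hide absolute constants, and $c,C>0$ are absolute constants. We write $w^*$ for a minimizer of $F$ and $F^*=F(w^*)$. The empirical loss of client $i$ is $\widehat F_i$, and $\widehat F=\frac1N\sum_i\widehat F_i$.

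**Assumption 1.** *$\mathcal W\subseteq B(0,D)$ is compact and convex. Each $f(\cdot,x)$ is differentiable and $\mu$-strongly convex, with $\|\nabla f\|\le L$ on $\mathcal W$ and $0\le\mu D\le L/2$.*

**Assumption 2.** *All clients are available in every round, and $\epsilon_0\in(0,1]$.*

Let $\mathcal F_\mu$ be the class of problems $(\mathcal W,f,w_0)$ satisfying Assumption 1. Let $\mathcal Q$ be the class of *quadratic* problems, in which $\mathcal W=B(0,1)$, a record is a pair $(A_x,b_x)$, and

$$f(w,x)=\tfrac12w^\top A_xw-\langle b_x,w\rangle,\qquad 0\preceq A_x\preceq I,\quad\|b_x\|\le1.$$

The minimax error of a class $\mathcal C$ is

$$\mathcal E(\mathcal C):=\sup_{(\mathcal W,f,w_0)\in\mathcal C}\ \inf_{(\epsilon_0,\delta_0)\text{-LDP algorithms}}\ \sup_{\mathcal D}\ \mathbb E|\widehat\Delta-\Delta|.$$

Finally, with the convention $1/0=\infty$, put

$$\xi:=\frac1{\sqrt{nN}}+\frac1{\epsilon_0n\sqrt N},\qquad\Psi(\alpha):=\min\left\{LD\alpha,\ \frac{L^2\alpha^2}{\mu}\right\}.$$

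Here $\xi$ is the LDP rate for a scalar mean.

**Related Work and Our Contributions:** Appendix A discusses further work and the origins of our techniques.

**1. Tight rates for convex and strongly convex losses (Theorems 2.1 and 3.1):** The closest result we know is due to Edmonds, Nikolov and Pitassi [9]. They show that agnostic learning and refutation of binary classifiers have nearly the same sample complexity under *non-interactive* LDP with $n=1$. For convex losses, any $n$ and full interaction, we prove that, up to logarithms,

$$\mathcal E(\mathcal F_\mu)\asymp LD\min\{1,\xi\}+\Psi\left(\min\left\{\frac1{\sqrt n},\ \frac{\sqrt d}{\epsilon_0n\sqrt N}\right\}\right).$$

The first option in the inner minimum has each client solve the problem alone. The second trains a model. No intermediate strategy does better in the worst case.

**2. A logarithmic law for quadratic losses (Theorems 2.2 and 3.2):** Kong and Valiant [13] showed, without privacy, that polynomial approximation can estimate the optimal loss in regression before a good model can be learned. We determine how far this idea can go under LDP. For large $N$ and sufficiently large $d$, up to constant factors,

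$$\mathcal E(\mathcal Q)\asymp\frac1{n\min\{n,\ln N\}}.$$

The hard loss is explicit. It embeds the Forrelation problem [1] in the minimum value of a quadratic.

**3. No floor for generalized linear losses (Proposition 4.1):** The lower bound for training in [16] uses a linear loss on a ball. We show that such losses can be measured at a dimension-free rate that vanishes as $N$ grows. The known hard instance for training therefore cannot give our lower bounds.

The table shows the resulting errors in high dimension, for constant $L,D,\epsilon_0$ and small $\delta_0$.

| Setting | Error in measuring $\Delta$ |
|---|---|
| Trusted server, convex | $O(1/\sqrt{nN})$ |
| LDP, convex | $\Theta(1/\sqrt n)$ |
| LDP, strongly convex ($\mu\asymp1$) | $\Theta(1/\sqrt{nN}+1/n)$ |
| LDP, quadratic ($N>n^9$) | $\Theta(1/(n\min\{n,\ln N\}))$ |
| LDP, generalized linear | $\widetilde O(n^{-1/2}N^{-1/4})$ |

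## 2 Upper Bounds for LDP Risk Measurement

The proofs for this section are in Appendix B.

**Two Estimators for Convex Losses:** In the *local estimator*, client $i$ sends $\widehat F_i(w_0)-\min_{\mathcal W}\widehat F_i$ plus Laplace noise, and the server averages the reports. This is a private version of the batch procedure of Mak, Morton and Wood [17]. In the *trained estimator*, the clients first compute a model $\widehat w$ by noisy gradient descent. They then send $\widehat F_i(w_0)-\widehat F_i(\widehat w)$ plus Laplace noise.

**Theorem 2.1.** *One of these two estimators attains*

$$\mathcal E(\mathcal F_\mu)\lesssim LD\xi+\Psi\left(\min\left\{\frac1{\sqrt n},\ \frac{\sqrt{d\ln(2/\delta_0)}}{\epsilon_0n\sqrt N}\right\}\right).$$

A trusted server is a single client with $nN$ records. It therefore attains error $O(LD(1/\sqrt{nN}+1/(\epsilon_0nN)))$ in every dimension.

**A Moment Estimator for Quadratic Losses:** Write $A=\mathbb EA_x$ and $b=\mathbb Eb_x$. A client can estimate $b^\top(I-A)^jb$ without bias for $j\le n-2$, by using a different record for each factor. The server combines these moments through a polynomial approximation of $(A+\lambda I)^{-1}$. More clients allow larger coefficients, while the degree remains limited by $n$.

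**Theorem 2.2.** *For every integer $2\le k\le n-1$, a one-round $(\epsilon_0,0)$-LDP algorithm attains*

$$\mathcal E(\mathcal Q)\lesssim\frac1{nk}+\frac{9^kn^2}{\epsilon_0\sqrt N}.$$

*For all $n,d$ and all $N\ge\max\{2,n^9/\epsilon_0^3\}$, we have $\mathcal E(\mathcal Q)\lesssim1/(n\min\{n,\ln N\})$.*

## 3 Lower Bounds for LDP Risk Measurement

The training lower bound of [16] covers sequential or compositional algorithms with per-round privacy loss at most $1/n$. The bounds below, proved in Appendix C, need neither restriction.

**Theorem 3.1.** *Let $\delta_0\le1/(n^2N)$. Then $\mathcal E(\mathcal F_\mu)\gtrsim LD\min\{1,\xi\}$. If also $d\ge C\ln(2nN)$, then*

$$\mathcal E(\mathcal F_\mu)\gtrsim\Psi(\alpha),\qquad\alpha:=\min\left\{\frac1{\sqrt n},\ \frac{\sqrt d}{\epsilon_0n\sqrt N}\right\}.\tag{3}$$

*Under the same conditions:*

1. *For some problem in $\mathcal F_\mu$, no $(\epsilon_0,\delta_0)$-LDP test distinguishes $\Delta=0$ from $\Delta\ge c\Psi(\alpha)$ with success probability $2/3$.*
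2. *The estimation bound (3) holds even with $\mathcal W=B(0,D)$ and an $O(L/D)$-smooth loss.*

Together with the trivial upper bound $2LD$, Theorem 2.1 matches this up to the factor $\ln(2/\delta_0)$ multiplying $d$. When $d<C\ln(2nN)$, the first bound alone is tight up to logarithms.

For example, take $\mu=0$ and $\epsilon_0=1$. As $N$ grows from $1$ to $d/n$, the error stays at $\Theta(LD/\sqrt n)$. After that it follows the training rate (2).

The proof hides a random codeword in the mean of $\mathcal D$, at a signal strength too low for one client to decode. We show that the likelihood of a transcript is then well approximated by a member of a fixed finite family, whatever the algorithm. A random code fools the whole family unless the transcript carries $\Omega(d)$ bits of information about the mean.

That construction uses exponentially many codewords. The next theorem shows that a floor also arises for a simple explicit loss.

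**Theorem 3.2.** *Let $N\ge2$, $\delta_0\le N^{-C}$ and $d\ge N^{C\min\{n,\ln N\}}$. Then*

$$\mathcal E(\mathcal Q)\gtrsim\frac1{n\min\{n,\ln N\}}.$$

The required dimension is polynomial in $N$ for fixed $n$, and quasi-polynomial in general. We do not know whether $d\ge N^C$ suffices, and we do not determine $\mathcal E(\mathcal Q)$ for $N<n^9/\epsilon_0^3$.

## 4 A Dimension-Free Algorithm for Generalized Linear Losses

**Proposition 4.1.** *Let $\mathcal W=B(0,1)$ and $f(w,(x,y))=\phi_y(\langle w,x\rangle)$, where $\|x\|\le1$ and each $\phi_y$ is convex, differentiable and $1$-Lipschitz. Put $\zeta:=\sqrt{\ln(2/\delta_0)}/(\epsilon_0n\sqrt N)$. In every dimension, some $(\epsilon_0,\delta_0)$-LDP algorithm satisfies*

$$\mathbb E|\widehat\Delta-\Delta|\lesssim\frac1{\sqrt{nN}}+\sqrt\zeta.$$

The algorithm applies Theorem 2.1 to randomly projected features. See Appendix D.

# Appendix

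## A Further Discussion of Related Work

The federated lower bounds in [16, 8, 4] concern recovering a model or a parameter. Under interactive LDP, scalar functionals can be much cheaper than the underlying parameter [7]. Lower bounds for worst-case smooth functionals of a Gaussian mean go back to Ibragimov, Nemirovski and Khasminskii; see [12]. There the data themselves are insufficient. In our instances, the pooled data determine $\Delta$ accurately once $N$ is large.

Lemma C.2 follows the Fisher information approach to federated privacy [8], and we pass to mutual information by a log-Sobolev inequality as in [2]. Lemma C.3 uses Maurey's sampling argument. Lemma C.4 can be read as an interactive, many-party version of soft covering [20].

Moment matching is a standard tool for functional estimation [15, 19]. The Gaussian Forrelation distribution is from [1], and the use of second derivatives to prove indistinguishability is from Raz and Tal [18]. It was carried to two-party communication in [11] and treated by Gaussian interpolation in [5]. Our addition is to obtain the required derivative bound for $N$ i.i.d. clients from privacy and the degree of each client's likelihood (Lemma C.5). Random projections were used for private generalized linear models in [3].

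## B Proofs of Upper Bounds

### B.1 Proof of Theorem 2.1

**Lemma B.1.** *If $\widehat G$ is the empirical loss of $s$ i.i.d. records, then $\mathbb E[\widehat G(w^*)-\min_{\mathcal W}\widehat G]\le2\Psi(1/\sqrt s)$.*

*Proof.* Let $v=\nabla\widehat G(w^*)-\nabla F(w^*)$, so that $\mathbb E\|v\|^2\le L^2/s$. For $w\in\mathcal W$ we have $\langle\nabla F(w^*),w-w^*\rangle\ge0$. Hence

$$\widehat G(w)-\widehat G(w^*)\ge\langle v,w-w^*\rangle+\tfrac\mu2\|w-w^*\|^2\ge-\min\{2D\|v\|,\ \|v\|^2/(2\mu)\}.$$

Take expectations. ∎

**Privacy:** For every $w$, changing one record changes $\widehat F_i(w_0)-\widehat F_i(w)$ by at most $4LD/n$. The same holds for the maximum over $w$. Laplace noise of scale $8LD/(n\epsilon_0)$ thus makes either scalar report $(\epsilon_0/2,0)$-private.

For training, run $R=n^2N$ rounds of projected gradient descent on $\widehat F$. Each client adds Gaussian noise of variance $CL^2R\ln(2/\delta_0)/(n\epsilon_0)^2$ per coordinate to its full gradient. These messages are $(\epsilon_0/2,\delta_0)$-private by composition of Gaussian mechanisms [6].

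**Error:** Put $\Delta_0=\widehat F(w_0)-\widehat F(w^*)$. Then $\mathbb E|\Delta_0-\Delta|\le2LD/\sqrt{nN}$. The averaged Laplace noise contributes $O(LD/(\epsilon_0n\sqrt N))$.

Before noise, the local estimator exceeds $\Delta_0$ by $\frac1N\sum_i(\widehat F_i(w^*)-\min\widehat F_i)\ge0$. By Lemma B.1, this has mean at most $2\Psi(1/\sqrt n)$.

For the trained estimator, let $\alpha_1^2=d\ln(2/\delta_0)/(\epsilon_0^2n^2N)$. The averaged noisy gradients are unbiased for $\nabla\widehat F$, with second moment at most $G^2=O(RL^2\alpha_1^2)$. With suitable steps and averaging, projected stochastic gradient descent has expected error $O(DG/\sqrt R)$, or $O(G^2/(\mu R))$ when $\mu>0$ [14]. So $\mathbb E[\widehat F(\widehat w)-\min\widehat F]\lesssim\Psi(\alpha_1)$. Before noise, the estimator differs from $\Delta_0$ by at most

$$(\widehat F(\widehat w)-\min\widehat F)+(\widehat F(w^*)-\min\widehat F).$$

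By Lemma B.1, this has mean $O(\Psi(\alpha_1)+LD/\sqrt{nN})$. ∎

### B.2 Proof of Theorem 2.2

**Lemma B.2.** *Let $2\le k\le n-1$ and $\tau=40/(nk)$. There is a polynomial $P$ of degree at most $n-2$, with coefficients at most $9^k$ in absolute value, such that*

$$\frac1{1-u+\tau}\le P(u)\le\frac1{1-u}\qquad(0\le u<1).$$

*Proof.* We first claim that, for $\phi\in(0,\pi/2]$ and $y=k^2\sin^2\phi$,

$$\frac{\sin^2k\phi}{k^2\sin^2\phi}=1-\frac2{k^2}\sum_{j,l=1}^k\sin^2((j-l)\phi)\le\frac1{1+y/10}.\tag{4}$$

The equality is the Fejér kernel identity. If $k\phi\le\pi/2$, use $|\sin t|\ge2|t|/\pi$ and $k^{-2}\sum_{j,l}(j-l)^2=(k^2-1)/6\ge k^2/8$. The middle expression is then at most $1-k^2\phi^2/\pi^2\le1-y/10$. Otherwise $y\ge k^2\sin^2(\pi/2k)\ge2$, and the left side is at most $1/y\le1/(1+y/10)$.

Let $s=\lfloor(n-1)/k\rfloor\ge n/(4k)$, and let $U_j$ be the Chebyshev polynomial of the second kind. Set

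$$K(u)=u^s\,U_{k-1}(u^{s/2})^2/k^2.$$

This is a polynomial of degree $ks\le n-1$ with $K(1)=1$. For $0<u<1$, apply (4) with $\cos^2\phi=u^s$ and use $u^{-s}-1\ge s(1-u)$:

$$0\le K(u)\le\frac1{u^{-s}+k^2(u^{-s}-1)/10}\le\frac1{1+(1-u)/\tau}.$$

Thus $P(u)=(1-K(u))/(1-u)$ satisfies the stated inequalities. The Chebyshev recurrence shows that the absolute coefficients of $U_j$ sum to at most $3^j$. The coefficients of $P$ are partial sums of those of $1-K$, so they are at most $9^k$ in absolute value. ∎

**Privacy:** A client with records $x_1,\dots,x_n$ reports $\widehat F_i(w_0)$ and the numbers

$$b_{x_1}^\top(I-A_{x_3})\cdots(I-A_{x_{j+2}})\,b_{x_2}\in[-1,1],\qquad j=0,\dots,n-2.$$

Each of these $n$ numbers has sensitivity at most $3$. Laplace noise of scale $3n/\epsilon_0$ therefore gives $(\epsilon_0,0)$-LDP.

**Error:** The averaged reports estimate $F(w_0)$ and the moments $b^\top(I-A)^jb$, each with mean absolute error $O(n/(\epsilon_0\sqrt N))$. By Lagrange duality,

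$$-F^*=\inf_{\lambda>0}G(\lambda),\qquad G(\lambda):=\tfrac12b^\top(A+\lambda I)^{-1}b+\tfrac\lambda2.$$

Since $G'\ge0$ on $[1,\infty)$, the infimum may be taken over $(0,1]$. On that interval define

$$\widetilde G(\lambda):=\frac1{2(1+\lambda)}\,b^\top P\!\left(\frac{I-A}{1+\lambda}\right)b+\frac\lambda2.$$

Lemma B.2, applied to each eigenvalue, gives $G(\lambda+2\tau)-\tau\le\widetilde G(\lambda)\le G(\lambda)$. Hence $|\inf\widetilde G+F^*|\le\tau$.

The function $\widetilde G(\lambda)$ is affine in the moments, with coefficients at most $9^k$ for every $\lambda$. The server substitutes its estimates into $F(w_0)+\inf\widetilde G$, which gives the first bound.

For the second bound, take $k=\min\{n-1,\,2+\lfloor(\ln N)/20\rfloor\}$. Then $9^k\le81N^{0.11}$ and $n^3/\epsilon_0\le N^{1/3}$, so the noise term is $O(N^{-0.05}/n)$. If $n\le2$, the output $0$ suffices. ∎

## C Proofs of Lower Bounds

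All hard instances use a finite data domain. We rely on the following standard product form.

**Lemma C.1.** *There are a probability measure $\nu$ and functions $q_i\ge0$ such that, given the data, $Z$ has $\nu$-density $\prod_iq_i(z,X_i)$.*

*Proof.* Let $\nu$ be the transcript law when each randomizer is replaced by its average over all local data sets. Let $q_i$ be the product, over rounds, of the densities of client $i$'s randomizers with respect to these averages. ∎

### C.1 Proof of Theorem 3.1

For $\theta\in[-\frac12,\frac12]^m$, let $\mathcal D_\theta$ be the product distribution on $\{\pm1\}^m$ with mean $\theta$. Let $p_\theta(z)$ be the resulting transcript density, and put $J(\theta)=\mathbb E_\theta\|\nabla_\theta\ln p_\theta(Z)\|^2$.

**Step 1: Privacy limits information.**

**Lemma C.2.** *Every $(\epsilon_0,\delta_0)$-LDP algorithm has $J(\theta)\le\min\{2nNm,\ 20Nn^2(\epsilon_0^2+\delta_0m)\}$.*

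*Proof.* The score of one record is $s(x)_j=(x_j-\theta_j)/(1-\theta_j^2)$. It is centered, has covariance at most $\frac43I$, and satisfies $\|s\|^2\le4m$. Put $S_i=\sum_rs(x_{i,r})$ and $M_i=\mathbb E[S_i\mid Z]$, so that $\nabla\ln p_\theta(Z)=\sum_iM_i$.

By Lemma C.1, the $X_i$ are independent given $Z$. Hence $\mathbb E\langle M_i,M_l\rangle=\mathbb E\langle S_i,S_l\rangle=0$ for $i\ne l$, and $J=\sum_i\mathbb E\|M_i\|^2$. Jensen's inequality gives the first bound.

For the second, fix $i$ and write

$$T:=\mathbb E\|M_i\|^2=\sum_{r=1}^n\mathbb E\langle M_i,s(x_{i,r})\rangle.$$

Fix $r$. Let $P$ be the joint law of $(x_{i,r},Z)$, let $Q$ be the product of its marginals, and put $G=\langle M_i(z),s(x)\rangle$. Then

$$\mathbb E_QG=0,\qquad\mathbb E_QG^2\le\tfrac43T,\qquad\mathbb E_PG^2\le4mT.$$

By privacy, the measures $(P-e^{\epsilon_0}Q)_+\le P$ and $(Q-e^{\epsilon_0}P)_+\le Q$ have mass at most $\delta_0$. Cauchy–Schwarz gives

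$$\mathbb E_PG_+\le e^{\epsilon_0}\mathbb E_QG_++\sqrt{4\delta_0mT},\qquad\mathbb E_QG_-\le e^{\epsilon_0}\mathbb E_PG_-+\sqrt{4\delta_0T/3}.$$

Since $\mathbb E_QG_+=\mathbb E_QG_-\le\sqrt{T/3}$, we get $\mathbb E_PG\le(2\epsilon_0+4\sqrt{\delta_0m})\sqrt T$. Summing over $r$ yields $T\le20n^2(\epsilon_0^2+\delta_0m)$. ∎

This already proves the first claim of the theorem. Take $m=1$, $\mathcal W=[0,D]e_1$, $w_0=De_1$ and $f(w,x)=\frac\mu2\|w\|^2+\frac L4(1+x)w_1$. Then $\Delta=\mu D^2/2+LD(1+\theta)/4$. Lemma C.2 gives

$$J\le\bar J:=\min\{2nN,\ 20(\epsilon_0^2n^2N+1)\}.$$

The transcript laws at $0$ and at $\theta=1/(2\sqrt{\bar J})$ are within total variation $\frac12\theta\sqrt{\bar J}=\frac14$. Le Cam's two-point bound gives error $\gtrsim LD\theta\gtrsim LD\min\{1,\xi\}$.

For the remaining claims, set

$$m=d-1,\qquad\gamma=10^{-3},\qquad a=10^{-4}\alpha.$$

The assumption on $d$ ensures that $nN\le e^{\gamma m}$ and that $m$ exceeds any required absolute constant.

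Let $t$ be uniform on $[-1,1]^m$ and draw the data from $\mathcal D_{at}$. The law of $t$ is a $1$-Lipschitz image of a standard Gaussian. It therefore inherits the log-Sobolev inequality $\operatorname{Ent}(h)\le\frac12\mathbb E[\|\nabla h\|^2/h]$. Apply this to $t\mapsto p_{at}(z)$ and integrate over $z$:

$$I(t;Z)\le\tfrac12a^2\sup J\le10a^2Nn^2(\epsilon_0^2+\delta_0m)\le10^{-6}m.\tag{5}$$

**Step 2: There are few possible likelihoods.** This step does not use privacy.

**Lemma C.3.** *There is a family $\mathcal H$ of positive continuous functions on $[-1,1]^m$, each of mean one, with $\ln|\mathcal H|\le e^{9\gamma m}$ and the following property. For every algorithm, there are $c_z\ge0$ and $h_z\in\mathcal H$ such that*

$$c_zh_z(t)\le p_{at}(z)\quad\text{for all }z,t,\qquad\int c_z\,d\nu\ge0.99.$$

*Proof.* For a local data set $X$, let $y(X)$ be the sum of its records. Then

$$\mathcal D_{at}^n(X)=B(t)\,e^{\langle y(X),\ell(t)\rangle},\qquad\ell(t)_j=\operatorname{artanh}(at_j)\in[-2a,2a],$$

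where $B(t)>0$ does not depend on $X$.

Call $X$ and $y(X)$ *typical* if $\|y\|_1\le3m\sqrt n$. We have $\mathbb E|y_j|\le\sqrt{n+n^2a^2}\le1.5\sqrt n$. McDiarmid's inequality over the $nm$ bits shows that $X$ is typical with probability at least $1-e^{-m}$, for every $t$. Since $a\sqrt n\le10^{-4}$, every typical $y$ satisfies

$$|\langle y,\ell\rangle|\le\gamma m\qquad\text{for all }\ell\in[-2a,2a]^m.\tag{6}$$

Restricting the likelihood to typical data gives

$$p^\circ_t(z):=\prod_i\sum_{X\text{ typical}}q_i(z,X)\mathcal D_{at}^n(X)=C_zB(t)^N\prod_i\varphi_{i,z}(\ell(t)).$$

Here $C_z\ge0$, and each $\varphi=\varphi_{i,z}$ has the form $\varphi(\ell)=\mathbb E_ye^{\langle y,\ell\rangle}$ for some distribution on typical vectors. Also $p_t^\circ\le p_{at}$ and $\int p_t^\circ\,d\nu\ge1-Ne^{-m}$.

Draw $s=\lceil e^{7\gamma m}\rceil$ vectors from that distribution, and let $\widehat\varphi$ be the empirical version of $\varphi$. Put $\kappa=10^{-3}/N$. By (6) and Hoeffding's inequality, for each fixed $\ell$,

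$$\mathbb P\big(|\widehat\varphi(\ell)/\varphi(\ell)-1|>\kappa\big)\le2\exp(-2s\kappa^2e^{-4\gamma m})\le2\exp(-10^{-6}e^{\gamma m}).$$

The cube $[-2a,2a]^m$ has an $\ell_\infty$-net of radius $2a\kappa/m$ and size $\lceil m/\kappa\rceil^m=e^{O(m^2)}$. Some sample is therefore accurate on the whole net. Moving to the nearest net point changes each exponent by at most $\gamma\kappa$. For this sample, $|\ln(\widehat\varphi/\varphi)|\le2\kappa$ everywhere. Consequently,

$$e^{-4N\kappa}p_t^\circ(z)\le e^{-2N\kappa}C_zB(t)^N\prod_i\widehat\varphi_{i,z}(\ell(t))\le p_t^\circ(z).$$

Let $\mathcal H$ consist of all functions $B(t)^N\prod_i\widehat\varphi_i(\ell(t))$ obtainable from $Ns$ typical vectors, normalized to mean one. This family does not depend on the algorithm, and $\ln|\mathcal H|\le Nsm\ln(2n+1)\le e^{9\gamma m}$.

For each $z$, choose $(c_z,h_z)$ to maximize $c_z$ subject to $c_zh_z(t)\le p_{at}(z)$ for all $t$. This choice is measurable, and $\int c_z\,d\nu\ge e^{-0.004}(1-Ne^{-m})\ge0.99$. ∎

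**Step 3: One code fools every algorithm.**

**Lemma C.4.** *There is a set $V\subset[-1,1]^m$ of $\lceil e^{25\gamma m}\rceil$ points, at least $99\%$ of which satisfy $\|u\|^2\ge0.3m$, with the following property. For every algorithm, the transcript laws under $t\sim\mathrm{Unif}([-1,1]^m)$ and $t\sim\mathrm{Unif}(V)$ are within total variation*

$$0.03+\frac{I(t;Z)+1}{\gamma m-1},$$

*where the mutual information is computed under the first prior.*

*Proof.* Draw the points independently and uniformly. The norm condition holds with high probability because $\mathbb E\|u\|^2=m/3$. Put $\tau=e^{\gamma m}$. By Hoeffding's inequality, for each $h\in\mathcal H$ the bound

$$\frac1{|V|}\sum_{u\in V}\min\{h(u),\tau\}\ge\mathbb E_t\min\{h(t),\tau\}-0.01$$

fails with probability at most $\exp(-10^{-4}e^{23\gamma m})$. Fix a $V$ that satisfies the norm condition and all of these bounds.

Let $\bar p$ and $p^V$ be the two transcript densities. Both are at least $c_z(\mathbb E_t\min\{h_z,\tau\}-0.01)$. Therefore

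$$\int\min\{\bar p,p^V\}\,d\nu\ge0.98-\int c_z\,\mathbb E_t[h_z\mathbb 1\{h_z>\tau\}]\,d\nu.$$

Transcripts with $c_z<\bar p(z)/2$ contribute at most $\int(\bar p-c_z)\,d\nu\le0.01$ to the last integral. For the other transcripts, $h_z(t)>\tau$ implies $p_{at}(z)\ge\tau\bar p(z)/2$. Since $c_zh_z\le p_{at}$, they contribute at most

$$\mathbb P\left(\ln\frac{p_{at}(Z)}{\bar p(Z)}\ge\ln\frac\tau2\right)\le\frac{I(t;Z)+1}{\gamma m-1}.$$

This is Markov's inequality, using that the negative part of a log-likelihood ratio has mean at most $1$. ∎

By (5), this total variation is at most $0.1$ for every $(\epsilon_0,\delta_0)$-LDP algorithm.

**Step 4: The loss.** Write $w=(w',w'')\in\mathbb R^m\times\mathbb R$. Take $w_0=0$ and $\mathcal W=\mathcal K$, where

$$\mathcal K=\operatorname{conv}\Big(\{0\}\cup\big\{\tfrac D2(u/\sqrt m,1):u\in V\big\}\Big),\qquad f(w,x)=\frac\mu2\|w\|^2+\frac L3\left(\frac a4w''-\frac{\langle w',x\rangle}{\sqrt m}\right).$$

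Assumption 1 holds. Under $\mathcal D_{at}$, the linear part of $F$ is $\frac{La}3(w''/4-\langle w',t\rangle/\sqrt m)$.

Suppose $t$ is uniform on the cube. Hoeffding's inequality gives $\max_{u\in V}\langle u,t\rangle\le m/4$ with probability at least $1-|V|e^{-m/32}\ge0.99$. The linear part is then nonnegative on $\mathcal K$, so $\Delta=0$.

Suppose instead that $t\in V$ and $\|t\|^2\ge0.3m$. For $\rho\le D/2$, the point $\rho(t/\sqrt m,1)\in\mathcal K$ has loss at most $\mu\rho^2-La\rho/60$. Choosing $\rho=\min\{D/2,La/(120\mu)\}$ gives

$$\Delta\ge g:=La\rho/120\gtrsim\Psi(\alpha).$$

A test with success probability $2/3$ would separate the two transcript laws by more than $0.3$, which is impossible. This proves part 1. An estimator with mean error at most $g/12$, thresholded at $3g/4$, would give such a test. This proves (3).

For part 2, take $\mathcal W=B(0,D)$ and add to $f$ the Moreau envelope

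$$\min_v\left\{\tfrac{La}2\operatorname{dist}(v,\mathcal K)+\tfrac\beta2\|w-v\|^2\right\},\qquad\beta=30La/\rho=O(L/D).$$

This function is convex, $\beta$-smooth and $La/2$-Lipschitz, so Assumption 1 still holds. It vanishes on $\mathcal K$ and is at least $\frac{La}2\operatorname{dist}(w,\mathcal K)-g/2$.

Projecting $w$ onto $\mathcal K$ does not increase $\|w\|$, and it changes the linear part of $F$ by at most $\frac{La}2\operatorname{dist}(w,\mathcal K)$. The new excess risk therefore lies in $[\Delta,\Delta+g/2]$, and the same thresholding argument applies. ∎

### C.2 Proof of Theorem 3.2

Set

$$\kappa=10^{-4},\qquad\eta=\kappa^2/3,\qquad k=\min\{n,\lceil\log_2(N/\eta)\rceil\},\qquad\lambda=\frac1{50k^2},\qquad\varrho=\frac k{6n}.$$

Note that $k\asymp\min\{n,\ln N\}$. Let $m$ be a power of two in $(d/4,d/2]$. We use only the first $2m$ coordinates.

**Step 1: The loss.** Let $H$ be an orthogonal $m\times m$ Hadamard matrix, with entries $\pm m^{-1/2}$. Throughout, $j\in\{1,\dots,m\}$ indexes its rows and $l\in\{m+1,\dots,2m\}$ indexes its columns. Put

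$$\widetilde H=\begin{pmatrix}0&H\\H^\top&0\end{pmatrix},\qquad v=\frac{(1,\dots,1)}{\sqrt{2m}}.$$

Let $\mathcal I=[\lambda,\frac12]$ and $p\in\mathcal I^{2m}$. With probability $1-\varrho$, a record is *blank*, meaning that $A_x=0$ and $b_x=0$. Otherwise it is *active*: we draw $x\in\{0,1\}^{2m}$ with independent coordinates and mean $p$, and set

$$A_x=\tfrac12\big(\operatorname{diag}(x)+\lambda(I+\kappa\widetilde H)\big),\qquad b_x=\tfrac\lambda2v.$$

These are valid records for $\mathcal Q$. Take $w_0=0$.

Let $r(u)=\lambda/(\lambda+u)$, and let $R$ be the diagonal matrix with entries $r(p_1),\dots,r(p_{2m})$. Then $0\prec R\preceq I/2$. The unconstrained minimizer $(R^{-1}+\kappa\widetilde H)^{-1}v$ lies in the unit ball. Hence

$$Y:=\frac{4\Delta}{\varrho\lambda}=v^\top(R^{-1}+\kappa\widetilde H)^{-1}v\in[0,1].$$

The Neumann series gives

$$\Big|Y-v^\top Rv+\frac\kappa m\sum_{j,l}H_{jl}\,r(p_j)r(p_l)\Big|\le\frac{\kappa^2}4.\tag{7}$$

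**Step 2: Two priors with different values.** No polynomial $P$ of degree at most $k$ approximates $r$ within $1/20$ on $\mathcal I$. Such a polynomial would have $|P|\le0.55$, and so $|P'|\le3k^2$ by the Markov brothers' inequality. But then $0.15\le P(\lambda)-P(3\lambda)\le6k^2\lambda=0.12$.

By Hahn–Banach, there is a signed measure $\sigma$ on $\mathcal I$ with $|\sigma|(\mathcal I)=1$ that annihilates polynomials of degree at most $k$ and has $\int r\,d\sigma\ge1/20$. For $s\in[-1,1]$, define the probability measure

$$\pi_s=\tfrac12\mathrm{Unif}(\mathcal I)+\tfrac12(|\sigma|+s\sigma).$$

Each $\pi_s$ is at least Lebesgue measure on $\mathcal I$.

For $\vartheta\in[-1,1]$, draw $g\sim N(0,I+\vartheta\widetilde H)$. Given $g$, draw $p$ from the product of the measures $\pi_{\sin g_1},\dots,\pi_{\sin g_{2m}}$. Write $\mathbb E_\vartheta$ for expectation under this prior.

We have $\int r\,d\pi_s=r_0+r_1s$ with $r_1\ge1/40$. A Gaussian calculation gives

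$$\mathbb E_\vartheta[r(p_j)r(p_l)]=r_0^2+r_1^2e^{-1}\sinh(\vartheta H_{jl}).$$

Moreover, $\mathbb E_\vartheta[v^\top Rv]$ does not depend on $\vartheta$, and $\sum_{j,l}H_{jl}\sinh H_{jl}\ge m$. By (7),

$$\mathbb E_{-1}Y-\mathbb E_1Y\ge\frac{2\kappa r_1^2}e-\frac{\kappa^2}2\ge3\kappa^2.\tag{8}$$

**Step 3: A derivative bound for private algorithms.** Fix a function $\psi(z)\in[0,1]$. Condition on which records are active, and suppose that each client has at most $k$ active records.

Let $X^0$ be the all-blank data set and put $q_i^0(z)=q_i(z,X^0)$. Define

$$q_i'=q_i\,\mathbb 1\{q_i\le2e^kq_i^0\},\qquad\bar q_i(z,p)=\mathbb E_p\,q_i'(z,X_i),\qquad h(p)=\int\psi(z)\prod_i\bar q_i(z,p)\,d\nu.$$

This truncation loses little mass. For fixed data, consider the event $E_i=\{z:q_i(z,X_i)>2e^kq_i^0(z)\}$. Replacing $X_i$ by $X^0$ divides its probability by at least $2e^k$. That replacement changes at most $k$ records, so group privacy gives $\mathbb P(E_i)\le\frac12\mathbb P(E_i)+ke^k\delta_0$. Hence, by the assumption on $\delta_0$,

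$$0\le\mathbb E_p\psi(Z)-h(p)\le2Nke^k\delta_0\le\eta.\tag{9}$$

**Lemma C.5.** *For every $p\in\mathcal I^{2m}$,*

$$\sum_{j,l}\big|\partial_j^{k+1}\partial_l^{k+1}h(p)\big|\le\Lambda:=\left(\frac{2e^kNk}\lambda\right)^{2k+2}.$$

*Proof.* Fix a client. The probability $W_j$ of the $j$th coordinates of its active records is a product of at most $k$ factors, each equal to $p_j$ or $1-p_j$. Put $\chi_j^{(a)}=(\partial_j^aW_j)/W_j$, and define $\chi_l^{(b)}$ likewise. Then $|\chi_j^{(a)}|\le(k/\lambda)^a$, and $\chi_j^{(a)}$ is centered for $a\ge1$. Also

$$\partial_j^a\partial_l^b\bar q_i=\mathbb E_p\big[q_i'\,\chi_j^{(a)}\chi_l^{(b)}\big].$$

For $(a,b)\ne(0,0)$, regard this as an array indexed by $j$ if only $a>0$, by $l$ if only $b>0$, and by $(j,l)$ otherwise. Distinct coordinates are independent, so the corresponding functions $\chi_j^{(a)}\chi_l^{(b)}$ are orthogonal. Bessel's inequality gives

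$$\|\partial_j^a\partial_l^b\bar q_i\|_{\ell_2}\le(k/\lambda)^{a+b}\,2e^kq_i^0(z).\tag{10}$$

Expand $\partial_j^{k+1}\partial_l^{k+1}\prod_i\bar q_i$ by assigning each derivative to a client. There are $N^{2k+2}$ assignments. Each $\bar q_i$ has degree at most $k$ in each variable. In every nonzero term, therefore, *each of the indices $j$ and $l$ occurs in at least two factors*.

For two or more vectors $T_i$, Cauchy–Schwarz gives $\sum_j\prod_i|T_i(j)|\le\prod_i\|T_i\|_2$. Apply this first to the sum over $j$ and then to the sum over $l$. If $S$ is the set of differentiated clients, (10) bounds the absolute sum of the term by

$$(2e^kk/\lambda)^{2k+2}\prod_{i\in S}q_i^0(z)\prod_{i\notin S}\bar q_i(z,p).$$

The two products together are at most the transcript density when the clients in $S$ hold $X^0$. They thus integrate to at most one. Summing over assignments proves the lemma. ∎

**Step 4: The priors are indistinguishable.** Keep the conditioning from Step 3. Let $\Phi(s)$ be the mean of $h(p)$ when the coordinates of $p$ are independent with laws $\pi_{s_1},\dots,\pi_{s_{2m}}$. Differentiating in $s_j$ replaces $\pi_{s_j}$ by $\sigma/2$.

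Taylor's theorem with integral remainder gives $|\int\varphi\,d\sigma|\le\int_{\mathcal I}|\varphi^{(k+1)}(u)|\,du$ for every polynomial $\varphi$. Apply this in the variables $p_j$ and $p_l$. Since each $\pi_s$ is at least Lebesgue measure, Lemma C.5 yields

$$\sum_{j,l}|\partial_j\partial_l\Phi(s)|\le\mathbb E\sum_{j,l}\big|\partial_j^{k+1}\partial_l^{k+1}h(p)\big|\le\Lambda.$$

Gaussian integration by parts gives

$$\left|\frac d{d\vartheta}\mathbb E_\vartheta\Phi(\sin g)\right|=\Big|\sum_{j,l}H_{jl}\,\mathbb E_\vartheta\big[\cos g_j\cos g_l\,(\partial_j\partial_l\Phi)(\sin g)\big]\Big|\le\frac\Lambda{\sqrt m}.$$

We have $\Lambda=N^{O(k)}$, so the assumption on $d$ makes $2\Lambda/\sqrt m\le\eta$. Together with (9), the conditional means of $\psi(Z)$ under $\vartheta=1$ and $\vartheta=-1$ differ by at most $2\eta$.

The set of active records is independent of $p$. If $k=n$, no client has more than $k$ of them. Otherwise, some client does with probability at most $N\binom nk\varrho^k\le N(e/6)^k\le\eta$. Removing the conditioning,

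$$|\mathbb E_1\psi(Z)-\mathbb E_{-1}\psi(Z)|\le3\eta=\kappa^2.\tag{11}$$

Take $\psi$ to be $4\widehat\Delta/(\varrho\lambda)$ clipped to $[0,1]$. By (8) and (11), one of the two priors has $\mathbb E|\psi(Z)-Y|\ge\kappa^2$. Clipping cannot increase the error, so

$$\mathcal E(\mathcal Q)\ge\frac{\kappa^2\varrho\lambda}4=\frac{\kappa^2}{1200\,nk}.\qquad∎$$

## D Proof of Proposition 4.1

If $\zeta\ge1$, output $0$. Otherwise put $k=\lceil1/\zeta\rceil$, and let $S$ be a public $k\times d$ matrix with i.i.d. $N(0,1/k)$ entries. Write $[v]$ for the projection of $Sv$ onto the unit ball. For fixed $\|v\|,\|v'\|\le1$, each of

$$\langle Sv,Sv'\rangle-\langle v,v'\rangle,\qquad\|Sv\|-\|v\|,\qquad\|[v]-Sv\|$$

has second moment at most $2/k$.

Define $F'(u)=\mathbb E\,\phi_y(\langle u,[x]\rangle)$ on the unit ball of $\mathbb R^k$. Evaluating at $[w^*]$ gives

$$\min F'\le F^*+\mathbb E_x\big|\langle[w^*],[x]\rangle-\langle w^*,x\rangle\big|.$$

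For the other direction, let $g=\nabla F(w^*)$. Optimality on the ball gives $\langle g,w^*\rangle=-\|g\|$. Bounding each $\phi_y$ below by its tangent at $\langle w^*,x\rangle$ yields

$$\min F'\ge F^*+\|g\|-\|Sg\|-\mathbb E_x\|[x]-Sx\|.$$

Hence $\mathbb E_S|\min F'-F^*|\lesssim k^{-1/2}$. Also $F'(0)=F(0)$.

Spend $\epsilon_0/2$ on estimating the scalar mean $F(w_0)-F(0)$ with Laplace noise. Spend the remaining budget on estimating $F'(0)-\min F'$ by Theorem 2.1 in dimension $k$. The sum of the two estimates has error

$$O\big(1/\sqrt{nN}+k^{-1/2}+\zeta\sqrt k\big)=O\big(1/\sqrt{nN}+\sqrt\zeta\big).\qquad∎$$
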